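\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\der}{\mathrm d}
\newcommand{\rvx}{\mathbf x}
\newcommand{\rvy}{\mathbf y}
\newcommand{\rvz}{\mathbf z}
\newcommand{\va}{\boldsymbol a}
\newcommand{\vb}{\boldsymbol b}
\newcommand{\mI}{\mathbf I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Isoperimetry from Low-Degree Polynomials\\ via Lipschitz Diffusion Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

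\begin{abstract}
To sample from $p_*\propto e^{-f_*}$ on $\R^d$ without assuming isoperimetry, \citet{huang2024} assume that the score is $L$-Lipschitz along the Ornstein--Uhlenbeck process. In this paper, we show that this assumption implies a theorem of Kannan--Lov\'asz--Simonovits (KLS) type, with linear functions replaced by polynomials of degree $\lfloor L\rfloor+1$. Specifically, fix $L$ and suppose that these polynomials satisfy the Poincar\'e inequality with constant $\Lambda$. Then all functions satisfy a weak Poincar\'e inequality with constant $d^{o(1)}\Lambda(1+\Lambda)^L$ and polylogarithmic dependence on the defect. The degree is optimal for every $L$, and the exponent is optimal for every integer $L\ge1$. Only the one-sided bound $\nabla^2\log p_t\preceq L\mI$ is needed. In particular, KLS-type concentration extends, up to $d^{o(1)}$, from log-concave targets ($L=0$) to all $L<1$, and fails at $L=1$. As consequences, moments of order at most $2L+2$ locate the time at which the diffusion forgets its starting point, and targets with $\Lambda=d^{o(1)}$ can be sampled from a warm start with $d^{o(1)}$ gradient queries. The proof replaces convexity by a recursion from fine to coarse noise levels, which bounds all high-degree fluctuations by low-degree ones.
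\end{abstract}

\section{Introduction}

Sampling from $p_*\propto e^{-f_*}$ with gradient queries is well understood when $p_*$ satisfies an isoperimetric condition, such as the Poincar\'e inequality. If one knows only that $f_*$ is smooth and that the second moment $M$ is bounded, exponentially many queries can be necessary \citep{hezhang}. \citet{huang2024} studied a condition of a different kind. Consider the Ornstein--Uhlenbeck (OU) process
\[
\der\rvx_t=-\rvx_t\,\der t+\sqrt2\,\der B_t,\qquad \rvx_0\sim p_*,\qquad \rvx_t\sim p_t,
\]
and suppose that every score $\nabla\log p_t$ is $L$-Lipschitz. Their recursive algorithm, RS-DMC, then has quasi-polynomial gradient complexity. \citet{he2025} reduced the complexity to $\mathrm{poly}(L,d)\,((Ld+M)/\epsilon^2)^{O(L+1)}$. They also proved a Poincar\'e inequality with constant $O(\lambda)^{2(L+1)}$ when $\|\rvx_0\|$ is $\lambda$-sub-Gaussian.

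However, these bounds measure the target by its overall size, and $\lambda^2\ge M\ge d/L$ for every $L$-smooth target. The power of $d$ therefore grows with $L$, whether or not the target has a bottleneck. For log-concave targets the corresponding issue is resolved by the conjecture of \citet{kls}, recently proved \citep{bkl,bk}: the Poincar\'e constant can be read off from linear functions. This suggests the following question:
\begin{quote}
\emph{If the scores are Lipschitz, is there a small, explicit family of test functions that detects the bottlenecks of the target?}
\end{quote}

In this work, we show that the polynomials of degree at most $m=\lfloor L\rfloor+1$ form such a family, and that no smaller degree suffices. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove a weak Poincar\'e inequality with constant $d^{o(1)}R_m(1+R_m)^L$ (Theorem~\ref{thm:main}). Here $R_m$ is computed from the moments of order at most $2m$, and is at most the Poincar\'e constant for polynomials of degree $m$. For $L<1$ it is the top eigenvalue of the covariance.
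\item For every integer $L\ge1$, we construct a target with $L$-Lipschitz scores and a polynomially large bottleneck that polynomials of degree $L$ do not detect (Theorem~\ref{thm:sharp}). The required degree thus increases by one exactly at each integer. The same target shows that the total exponent $L+1$ is optimal.
\item We show that the OU process forgets its starting point at time $\frac12\log(1+R_m)+o(\log d)$ (Theorem~\ref{thm:time}). We also obtain a warm-start sampler with gradient complexity $d^{o(1)}(1+R_m)^{L+1+o(1)}$ (Corollary~\ref{cor:alg}).
\end{itemize}

\section{Preliminaries}\label{sec:pre}

\paragraph{Notations.} We assume $d\ge3$. For vectors and tensors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm. The constants $C,c>0$ depend only on $L$ and may change from line to line. We set
\[
K=L+1,\qquad m=\lfloor L\rfloor+1,\qquad \gamma=\frac{m-L}2\in(0,\tfrac12],\qquad
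\Psi(\delta)=(\log d)^{C\sqrt{\log d}}\,\log^C(e/\delta).
\]
In particular $\Psi(\delta)=d^{o(1)}$ when $L$ is fixed and $1/\delta\le\mathrm{poly}(d)$.

\paragraph{The reverse process.} It is convenient to index the process by its signal-to-noise ratio. Let $\rvx\sim p_*$ and $\rvy_s=s\rvx+B_s$, with $B$ an independent Brownian motion. For $s=1/(e^{2t}-1)$, the pair $(\rvx,\rvy_s/\sqrt{s(1+s)})$ has the law of $(\rvx_0,\rvx_t)$. Given the path of $\rvy$ up to time $s$, with $\rvy_s=y$, the law of $\rvx$ is
\[
q_{s,y}(x)\propto p_*(x)\exp\big(\ip yx-s|x|^2/2\big).
\]
We write $\E_s,\PP_s,\Var_s,\Cov_s$ for conditioning on this path, and $A_s=\Cov_s(\rvx)$. A statement at a time $s>0$ is asserted for every value $y$ of $\rvy_s$.

\paragraph{Basic properties.} This process is the stochastic localization of \citet{eldan}, in the form used by \citet{leevempala}; see \citet{kp}. There is a Brownian motion $\bar B$ such that
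\begin{equation}\label{eq:filter}
\der\rvy_s=\E_s[\rvx]\,\der s+\der\bar B_s,\qquad
\der\,\E_s[g(\rvx)]=\ip{\Cov_s(g,\rvx)}{\der\bar B_s}.
\end{equation}
By Cauchy--Schwarz, $|\Cov_s(g,\rvx)|^2\le\|A_s\|\Var_s g$. The second-order Tweedie formula reads
\begin{equation}\label{eq:tweedie}
\nabla^2\log p_t=(1+s)(sA_s-\mI).
\end{equation}

\paragraph{Assumptions.} Our structural results use the following two conditions.
\begin{enumerate}[label=\textbf{[A\arabic*]}]
\item\label{a1} There is $L\ge0$ such that $\nabla^2\log p_t\preceq L\mI$ on $\R^d$ for all $t>0$.
\item\label{a2} The target has a density and finite moments of order $2m$.
\end{enumerate}
Log-concave targets satisfy \ref{a1} with $L=0$. By \eqref{eq:tweedie}, Assumption~\ref{a1} says that
\begin{equation}\label{eq:cov}
\|A_s\|\le\frac1s+\frac L{s(1+s)}\le\frac Ks .
\end{equation}
We say that $p_*$ has \emph{$L$-Lipschitz scores} if $L\ge1$, $f_*\in C^2$, and $\|\nabla^2\log p_t\|\le L$ for all $t\ge0$. This implies \ref{a1}. \citet{huang2024} impose the Lipschitz condition up to a time that tends to infinity as $\epsilon\to0$. Like \citet{he2025}, we impose it at all times.

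\paragraph{Low-degree constants.} Let $\Lambda_m$ be the least constant such that $\Var_{p_*}h\le\Lambda_m\E_{p_*}|\nabla h|^2$ for all polynomials $h$ of degree at most $m$. Call a polynomial $h$ of degree at most $j$ \emph{$j$-balanced} if $\E_{p_*}\nabla^ih=0$ for $0\le i<j$. Let $R_m$ be the least constant such that
\[
\E_{p_*}h^2\le R_m^{\,j}\,|\nabla^jh|^2\qquad\text{for all $1\le j\le m$ and all $j$-balanced $h$.}
\]
Both constants are obtained from eigenvalue problems in the moments of order at most $2m$. Applying the definition of $\Lambda_m$ to $h,\nabla h,\dots,\nabla^{j-1}h$ gives
\[
\|\Cov(p_*)\|=R_1\le R_m\le\Lambda_m\le\text{the Poincar\'e constant of }p_*.
\]

\section{Proposed Methods}\label{sec:method}

In this section, we explain why the log-concave argument does not apply, describe the recursion that replaces it, and define the potential and the sampler.

\subsection{Difficulties of the vanilla localization argument}

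By \eqref{eq:filter}, the variance of a test function survives until time $\tau$ if $\int_0^\tau\|A_s\|\,\der s$ is small. The bound \eqref{eq:cov} is not integrable at zero, so one must show that $A_s$ typically stays far below it. The fluctuations of $A_s$ are governed by the variances of quadratic polynomials under $q_{s,y}$.

For a log-concave target, $q_{s,y}$ is strongly log-concave. Its Poincar\'e inequality bounds these variances \emph{linearly} in $A_s$, which closes a Gr\"onwall inequality \citep{chen2021}. For $L>0$ the posterior need not be log-concave, and this step is lost. Theorem~\ref{thm:sharp} shows that for $L\ge1$ the covariance alone is in fact insufficient.

\subsection{Intuition of the recursion}

We compare two rates. Under the posterior at a late time $r$, a balanced polynomial of degree $k$ with normalized leading term has variance $O(r^{-k})$. By \eqref{eq:cov}, moving from time $r$ back to time $s$ multiplies an expected variance by at most $(r/s)^K$. When $k>K$, the product tends to zero as $r\to\infty$.

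Variance in degree $k>K$ must therefore have another source. The source is that the meaning of ``balanced'' changes with the posterior, and the correction involves only polynomials of lower degree. Hence the degrees $1,\dots,m$ control all the others. The corrections accumulate over all finer noise levels, so our potential averages over those levels.

\subsection{The multiscale potential and the sampler}

\paragraph{The potential.} Define the Appell tensors $\cA^s_k(x)\in(\R^d)^{\otimes k}$ by
\begin{equation}\label{eq:appell}
\frac{e^{\ip zx}}{\E_se^{\ip z\rvx}}=\sum_{k\ge0}\frac1{k!}\ip{z^{\otimes k}}{\cA_k^s(x)}.
\end{equation}
At $s=0$ we use this as a formal expansion up to order $m$. Differentiating in $x$ and taking expectations shows that $\ip\va{\cA_k^s}$ is $k$-balanced for the posterior. Its $k$-th derivative is $k!$ times the symmetrization of $\va$, and every $k$-balanced polynomial arises in this way.

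For $s>0$, let $\kappa_n(s)$ be the $n$-th cumulant tensor of $\sqrt s\,\rvx$ under the posterior. Define positive semidefinite matrices on $(\R^d)^{\otimes k}$, for $k\ge1$, by
\[
\ip\va{W_k(s)\va}=s^k\,\Var_s\ip\va{\cA_k^s},\qquad
\ip\va{G_k(s)\va}=|\kappa_{k+1}(s)\cdot\va|^2=s^{k+1}\big|\Cov_s(\ip\va{\cA_k^s},\rvx)\big|^2 .
\]
Here the dot denotes contraction. The last equality follows by multiplying \eqref{eq:appell} by $x$ and taking expectations. We have $W_1=sA_s$, and $G_k\preceq KW_k$ by \eqref{eq:cov}. Our potential is
\begin{equation}\label{eq:potential}
\Phi_j(s)=\int_s^\infty\Big(\frac sr\Big)^{\gamma}\,\E_s[G_j(r)]\,\frac{\der r}r,\qquad
\Phi=\bigoplus_{j=1}^m\Phi_j,\qquad \rho_s=\|\Phi(s)\|.
\end{equation}

\paragraph{The sampler.} The recursion is needed only in the analysis. Algorithm~\ref{alg} is the proximal sampler \citep{lst,ccsw}. In the terminology of \citet{huang2024}, it repeatedly traverses the first segment, of length $\frac12\log(1+\frac1{2L})$, forward and backward.

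\begin{algorithm}[h]
\caption{Proximal sampling on one segment}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} initial particle $\rvx$, number of iterations $N$.
\For{$n=1$ to $N$}
\State Draw $\rvz\sim\mathcal N(\rvx,\mI/(2L))$.
\State Draw $\rvx$ from the density proportional to $\exp(-f_*(x)-L|x-\rvz|^2)$.
\EndFor
\State \Return $\rvx$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}

\subsection{Theoretical Results}

The main result is a weak Poincar\'e inequality in the sense of \citet{rw}.

\begin{theorem}[Low-degree polynomials control isoperimetry]\label{thm:main}
Under \ref{a1}--\ref{a2}, every $\delta\in(0,1)$ and every bounded Lipschitz function $g$ satisfy
\[
\Var_{p_*}g\le\Psi(\delta)\,R_m(1+R_m)^L\;\E_{p_*}|\nabla g|^2+\delta\|g\|_\infty^2 .
\]
Moreover, every $1$-Lipschitz function $g$ satisfies $\Var_{p_*}g\le\Psi(1)R_m(1+R_m)^L$.
\end{theorem}

For example, let $L<1$ be fixed and let $p_*$ be isotropic. Then $m=1$ and $R_1=1$, so every $1$-Lipschitz function has variance $d^{o(1)}$. Taking $g(x)=|x|$ gives a thin-shell bound without log-concavity.

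\begin{theorem}[Optimality of the degree and the exponent]\label{thm:sharp}
Let $L\ge1$ be an integer. For every sufficiently large multiple $d$ of $L+1$, there is a target on $\R^d$ with $L$-Lipschitz scores and all moments finite such that
\[
\Lambda_L\le12,\qquad R_{L+1}^{\,L+1}\le Cd^{1/10},
\]
and there is a smooth function $g$ with $\|g\|_\infty\le1$, $\Var_{p_*}g\ge c$ and $|\nabla g|^2\le Cd^{-1/10}$.
\end{theorem}

Applying this with $\lfloor L\rfloor$ shows that $R_m$ cannot be replaced by $R_{m-1}$ or $\Lambda_{m-1}$ in Theorem~\ref{thm:main}, for any real $L\ge1$. Theorem~\ref{thm:main} is deduced from the following statement about the diffusion.

\begin{theorem}[The forgetting time]\label{thm:time}
Assume \ref{a1}--\ref{a2}. Let $t>0$, $\sigma^2=e^{2t}-1$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma^2\ge\Psi(\delta)R_m$, every bounded measurable $g$ satisfies
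\[
\Var\big(\E[g(\rvx_0)\mid\rvx_t]\big)\le C(R_m/\sigma^2)^\gamma\,\Var_{p_*}g+\delta\|g\|_\infty^2 .
\]
\item If $\sigma^2\le R_m$, some nonconstant polynomial $h$ of degree at most $m$ satisfies
\[
\Var\big(\E[h(\rvx_0)\mid\rvx_t]\big)\ge(1-C\sigma^2/R_m)\,\Var_{p_*}h .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Gradient complexity]\label{cor:alg}
Suppose $p_*$ has $L$-Lipschitz scores and satisfies \ref{a2}. Suppose $R_m\le R$ and the initial density is at most $w\,p_*$, with $R,w$ known. For every fixed $\nu>0$ and every $\epsilon\in(0,1)$, Algorithm~\ref{alg} can be implemented to reach total variation error $\epsilon$ with at most
\[
C_{L,\nu}\,(1+R)^{L+1+\nu}\,(dw/\epsilon)^{\nu}
\]
gradient queries.
\end{corollary}

\paragraph{Comparison with RS-DMC and its improvement.} In \citet{huang2024} and \citet{he2025}, the base of the $L$-dependent power is at least of order $d$. Here it is $1+R_m$, up to $d^{o(1)}$. The results do not subsume one another. Their algorithms need no warm start, and \citet{he2025} obtain a Poincar\'e inequality with no defect. In Corollary~\ref{cor:alg}, the bound on the number of iterations is new. The subpolynomial query cost of each iteration is due to \citet{guo}, building on \citet{openai}.

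\paragraph{Comparison with the log-concave theory.} At $L=0$, Theorem~\ref{thm:main} is a bound of the type proved by \citet{chen2021}, and is weaker than the KLS theorem. Its new content is the range $L>0$. We take from \citet{chen2021} the use of a high power of a matrix inside a trace, and Lemma~\ref{lem:schatten} adapts the H\"older argument of that paper. Derivatives of exponential tilts, as in \eqref{eq:appell}, and high-order cumulants are central to the Song--Zhang criterion and to the proof of \citet{bkl}. That proof uses convexity through the Bochner identity. Our replacements for convexity are the potential \eqref{eq:potential} and Lemmas~\ref{lem:closure} and~\ref{lem:improved}. The latter plays the role of the improved Lichnerowicz inequality of \citet{klartag}.

Passing from covariance bounds to functional inequalities is standard \citep{cheneldan,he2025}. So is the use of a stopping time to obtain weak inequalities \citep{hmrw}.

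\paragraph{Comparison with speciation times.} \citet{biroli} predict that the first large-scale decision of the reverse diffusion occurs near $t=\frac12\log\|\Cov(p_*)\|$, when this eigenvalue is large. Theorem~\ref{thm:time} proves a version of this prediction for $L<1$, up to an additive $O(\sqrt{\log d}\log\log d)$. For larger $L$, it gives the same conclusion with $R_m$ in place of the top eigenvalue. No mixture structure is assumed.

\subsection{Proof Sketch}

The goal is to show that $\rho_s\le C(R_ms)^\gamma$ for all $s\le1/(\Psi(\delta)R_m)$, except with probability $\delta$.

\paragraph{Upper bound the high-degree terms.} The recursion of Section~\ref{sec:method} bounds every $W_k$ that we need linearly in $\Phi$ (Lemma~\ref{lem:closure}). In particular $\|A_s\|\le C\rho_s/s$, so the goal makes $\|A_s\|$ integrable at zero.

\paragraph{Upper bound the noise.} The process $s^{-\gamma}\Phi(s)$ is a matrix supermartingale, with initial norm at most $CR_m^\gamma$. In logarithmic time, its noise is bounded by a constant times its size, in the Schatten norm of order $p\asymp\sqrt{\log d}$ (Lemma~\ref{lem:noise}). Hence $\rho$ grows at most polynomially in $s$ (Lemma~\ref{lem:growth}).

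\paragraph{Improve the noise bound.} If $\rho_s$ is small, polynomial growth keeps it small over many subsequent scales. These scales contribute little to the noise, because $G_j$ is \emph{quadratic} in the cumulants. The remaining scales are suppressed by the weight $(s/r)^\gamma$. The noise is thus much smaller than $\rho_s$ (Lemma~\ref{lem:improved}), and matrix martingale concentration finishes the proof.

\section{Conclusion}

We showed that, for a target with $L$-Lipschitz scores, polynomials of degree $\lfloor L\rfloor+1$ control concentration, warm-start mixing and the forgetting time of the diffusion. This degree is optimal. We do not know whether the factor $d^{o(1)}$ can be replaced by a constant when $L>0$. We also leave open whether the defect $\delta$ and the warm start can be removed without a polynomial loss in $d$.

\begin{thebibliography}{99}\small
\bibitem[Bakry et~al.(2014)]{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
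\bibitem[Balasubramanian and Kasiviswanathan(2026)]{bk} K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\bibitem[Biroli et~al.(2024)]{biroli} G.~Biroli, T.~Bonnaire, V.~de Bortoli and M.~M\'ezard. Dynamical regimes of diffusion models. \emph{Nature Communications}, 2024.
\bibitem[Bizeul et~al.(2026)]{bkl} P.~Bizeul, B.~Klartag and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem[Chatterjee(2009)]{chatterjee} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 2009.
\bibitem[Chen(2021)]{chen2021} Yuansi Chen. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. \emph{Geom. Funct. Anal.}, 2021.
\bibitem[Chen and Eldan(2022)]{cheneldan} Yuansi Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
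\bibitem[Chen et~al.(2022)]{ccsw} Yongxin Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem[Eldan(2013)]{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem[Guo et~al.(2026)]{guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
\bibitem[He et~al.(2025)]{he2025} Y.~He, Z.~Lei, J.~Shao and C.~Zhang. Improved sampling algorithms and functional inequalities for non-log-concave distributions. arXiv:2507.11236.
\bibitem[He and Zhang(2025)]{hezhang} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. \emph{COLT}, 2025.
\bibitem[Huang et~al.(2024)]{huang2024} X.~Huang, D.~Zou, H.~Dong, Y.~Ma and T.~Zhang. Faster sampling without isoperimetry via diffusion-based Monte Carlo. \emph{COLT}, 2024. arXiv:2401.06325.
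\bibitem[Huang et~al.(2025)]{hmrw} B.~Huang, S.~Mohanty, A.~Rajaraman and D.~X.~Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. \emph{STOC}, 2025.
\bibitem[Kannan et~al.(1995)]{kls} R.~Kannan, L.~Lov\'asz and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 1995.
\bibitem[Klartag(2023)]{klartag} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem[Klartag and Putterman(2023)]{kp} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse}, 2023.
\bibitem[Lee et~al.(2021)]{lst} Y.~T.~Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[Lee and Vempala(2017)]{leevempala} Y.~T.~Lee and S.~Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. \emph{FOCS}, 2017.
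\bibitem[OpenAI(2026)]{openai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem[R\"ockner and Wang(2001)]{rw} M.~R\"ockner and F.-Y.~Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 2001.
\end{thebibliography}

\appendix

\section{Notations}\label{app:not}

We refer to the indices of a tensor as its \emph{slots}. All tensors in Appendices~\ref{app:poly}--\ref{app:growth} have at most $2m+1$ slots.
\begin{itemize}[leftmargin=*]
\item Let $I$ be a set of $j$ slots and $H$ a matrix on $(\R^d)^{\otimes j}$. Then $H^I$ acts as $H$ on the slots in $I$ and as the identity on the others. The matrices used in this way commute with permutations of slots, so $I$ need not be ordered.
\item The tensor $\va\cdot_I\vb$ is the contraction of the slots $I$ of $\va$ with $|I|$ slots of a symmetric tensor $\vb$.
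\item A \emph{split} of a tensor $Z$ is a partition of its slots into two nonempty sets. It turns $Z$ into a matrix, with bilinear form $\ip Z{\va\otimes\vb}$.
\end{itemize}
Put $G=\bigoplus_{j\le m}G_j$. The matrices $G$ and $\Phi$ have size $D\le md^m$. We fix the integer
\[
p=\big\lceil\max\{\sqrt{\log D},\,8K/\gamma\}\big\rceil,\qquad\text{so that}\qquad 16\le p\le C\sqrt{\log d},\qquad D^{1/p^2}\le e .
\]
For a tensor $\va$, define
\[
\cQ_s(\va)=\sum_{1\le|I|\le m}\ip\va{\Phi_{|I|}(s)^I\va},
\]
where $I$ ranges over sets of slots of $\va$. From \eqref{eq:potential} and the tower property,
\begin{equation}\label{eq:Q}
\cQ_s(\va)\le C\rho_s|\va|^2,\qquad \E_s\cQ_{Us}(\va)\le U^\gamma\cQ_s(\va)\quad(U\ge1).
\end{equation}
The standard facts that we use are collected in Appendix~\ref{app:aux}.

\section{Proofs of Theorems~\ref{thm:time} and~\ref{thm:main} and Corollary~\ref{cor:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
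Put $\tau=1/\sigma^2$, so that conditioning on $\rvx_t$ corresponds to $\E_\tau$. Part (b) is Lemma~\ref{lem:init}(ii). We prove (a).

\paragraph{Initialization.} Let $\Xi=\int_0^\infty r^{-\gamma}G(r)\,\der r/r$. Lemma~\ref{lem:init}(i) gives $\|\E\Xi\|\le C_0R_m^\gamma$, and \eqref{eq:potential} gives $s^{-\gamma}\Phi(s)\preceq\E_s\Xi$. The law of $(\rvy_s)_{s\le1}$ is a mixture of Cameron--Martin shifts, so it is absolutely continuous with respect to Wiener measure. Its germ $\sigma$-field at zero is therefore trivial. By backward martingale convergence, $\E_{s_0}\Xi\to\E\Xi$ in probability and $\Var(\E_{s_0}g)\to0$ as $s_0\downarrow0$. Set $\ell=2C_0R_m^\gamma$. For all small $s_0$ we have $\PP(\rho_{s_0}>\ell s_0^\gamma)\le\delta/2$.

\paragraph{The exit time.} Let $\tau'$ be the first $s\ge s_0$ with $\rho_s\ge2\ell s^\gamma$. Lemmas~\ref{lem:exit} and~\ref{lem:improved} give
\[
\PP(\tau'\le\tau)\le\delta/2+D\exp\big(-c(\Gamma\ell\tau^\gamma)^{-1/8}\big),\qquad \Gamma\le(\log d)^{C\sqrt{\log d}}.
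\]
The right side is at most $\delta$ when $R_m\tau\le1/\Psi(\delta)$ and the constant in $\Psi$ is large enough.

\paragraph{Conservation of variance.} For $s_0\le s<\tau'$, Lemma~\ref{lem:closure} gives $\|A_s\|\le CR_m^\gamma s^{\gamma-1}$. By \eqref{eq:filter} and orthogonality of martingale increments,
\begin{align*}
\Var(\E_\tau g)&=\Var(\E_{s_0}g)+\E\int_{s_0}^{\tau\wedge\tau'}|\Cov_s(g,\rvx)|^2\der s+\E(\E_\tau g-\E_{\tau\wedge\tau'}g)^2\\
&\le\Var(\E_{s_0}g)+C(R_m\tau)^\gamma\,\Var g+\delta\|g\|_\infty^2 .
\end{align*}
Let $s_0\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarge the constant in $\Psi$ so that the coefficient of $\Var g$ in Theorem~\ref{thm:time}(a) is at most $1/2$. Write $v(s)=\E\Var_sg$. For $\sigma^2=1/\tau\ge\Psi(\delta)R_m$, we obtain $\Var g\le2v(\tau)+2\delta\|g\|_\infty^2$. By \eqref{eq:filter} and \eqref{eq:cov},
\[
v'(s)\ge-\Big(\frac1s+\frac L{s(1+s)}\Big)v(s).
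\]
Integrating from $\tau$ to any $r\ge\tau$ yields, for all bounded $g$,
\begin{equation}\label{eq:prox}
\Var g\le2\sigma^2(1+\sigma^2)^L\;r\,\E\Var_rg+2\delta\|g\|_\infty^2 .
\end{equation}
We have $r\,\E\Var_rg\le r\,\E(g(\rvx)-g(\rvy_r/r))^2$, and $\rvy_r/r-\rvx\sim\mathcal N(0,\mI/r)$ is independent of $\rvx$. For Lipschitz $g$, this upper bound tends to $\E|\nabla g|^2$ as $r\to\infty$, by Rademacher's theorem and dominated convergence. Taking $\sigma^2=\Psi(\delta)R_m$, halving $\delta$ and enlarging the constant in $\Psi$ proves the first claim.

For the second claim, write the constant of the first as $\beta(\delta)=\beta_0\log^C(e/\delta)$. Let $g$ be $1$-Lipschitz with median zero, and let $u\ge0$, $b>0$. The function $\min\{1,(g-u)_+/b\}$ vanishes with probability at least $1/2$, so its variance is at least half its second moment. The first claim gives
\[
\PP(g>u+b)\le2\beta(\delta)b^{-2}\,\PP(g>u)+2\delta .
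\]
If $\PP(g>u)\le2^{-n}$, the choice $\delta=2^{-n-3}$, $b^2=8\beta(\delta)$ makes the right side at most $2^{-n-1}$. By induction, $\PP(g>C\sqrt{\beta_0}\,n^C)\le2^{-n}$ for $n\ge1$. The same holds for $-g$, and hence $\E g^2\le C\beta_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
The transition operator of Algorithm~\ref{alg} is $Pg=\E[\E_{2L}g\mid\rvx]$. It is a positive semidefinite contraction on $L^2(p_*)$ with Dirichlet form $\E\Var_{2L}g$. Thus $\Var(Pg)\le\Var g-\E\Var_{2L}g$.

Let $g_n\le w$ be the density of the $n$-th iterate relative to $p_*$. Apply \eqref{eq:prox} with $r=2L$, $\delta=\epsilon^2/(4w^2)$ and $\sigma^2=\Psi(\delta)(1+R)$. With $\beta=4L\sigma^2(1+\sigma^2)^L$, we get
\[
\Var g_{n+1}-2\delta w^2\le(1-1/\beta)(\Var g_n-2\delta w^2).
\]
After $N=\lceil\beta\log(2w^2/\epsilon^2)\rceil$ steps, $\Var g_N\le\epsilon^2$. The total variation error is then at most $\epsilon/2$.

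The potential of each subproblem has Hessian between $L\mI$ and $3L\mI$. Solve it to accuracy $\epsilon/(4N)$ by Lemma~\ref{lem:guo}, started at $\rvz$. Abort if $|\nabla f_*(\rvz)|^2>12LdwN/\epsilon$. Since $\E_{p_*}|\nabla f_*|^2\le Ld$, the exact chain has $\E|\nabla f_*(\rvz)|^2\le3Ldw$ at each step. It therefore meets the abort condition with probability at most $\epsilon/4$. Coupling the two chains step by step gives total error at most $\epsilon$. The number of queries is at most $C_{\nu'}N(dwN/\epsilon)^{\nu'}$ for any fixed $\nu'>0$. Choose $\nu'$ small in terms of $\nu$ and $L$.
\end{proof}

\section{Lemmas for Bounding High-Degree Polynomials}\label{app:poly}

\begin{lemma}[A priori bound]\label{lem:apriori}
For all $k\ge1$ and $s>0$, $\|W_k(s)\|\le(k!)^2(4K)^k$. In particular $\rho_s\le C$.
\end{lemma}
\begin{proof}
Let $\rvx\sim q_{s,y}$, and let $\rvx'$ be $\rvx$ plus independent Gaussian noise of variance $v=2K/s$. The law of $\rvx$ given $\rvx'$ has the form $q_{s+1/v,y'}$. Its covariance is at most $K/s=v/2$ by \eqref{eq:cov}. Thus the negative log-density of $\rvx'$ has Hessian
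\[
v^{-1}\mI-v^{-2}\Cov(\rvx\mid\rvx')\succeq(2v)^{-1}\mI ,
\]
and $\rvx'$ has Poincar\'e constant at most $4K/s$.

Let $\cA_k'$ be the Appell tensors of $\rvx'$. Applying this Poincar\'e inequality $k$ times gives $\E\ip\va{\cA'_k(\rvx')}^2\le(4K/s)^k(k!)^2|\va|^2$. By \eqref{eq:appell}, $\E[\cA_k'(\rvx')\mid\rvx]=\cA_k^s(\rvx)$. Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}[Change of posterior]\label{lem:change}
Let $0\le s<r$, and let $\va$ have $k$ slots, with $k\le m$ if $s=0$. Then
\[
\E_s\Var_r\ip\va{\cA_k^s-\cA_k^r}\le C\sum_{0<|I|<k}r^{|I|-k}\,\E_s\big|\va\cdot_I\cA_{|I|}^s\big|^2 .
\]
\end{lemma}
\begin{proof}
The left side of \eqref{eq:appell} at time $s$ equals its value at time $r$, multiplied by $\E_r[e^{\ip z\rvx}/\E_se^{\ip z\rvx}]$. The Leibniz rule gives
\[
\ip\va{\cA_k^s(x)}=\sum_{I\subseteq[k]}\big\langle\va\cdot_I\E_r\cA_{|I|}^s,\ \cA^r_{k-|I|}(x)\big\rangle .
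\]
The term $I=\emptyset$ is $\ip\va{\cA_k^r}$, and the term $I=[k]$ is constant in $x$. By Lemma~\ref{lem:apriori}, each other term has $\Var_r$ at most $Cr^{|I|-k}|\va\cdot_I\E_r\cA^s_{|I|}|^2$. Take $\E_s$ and use Jensen's inequality.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
(i) $\|\E G(r)\|\le C\min\{1,rR_m\}$ for all $r>0$.

(ii) Some nonconstant polynomial $h$ of degree at most $m$ satisfies $\E\Var_rh\le C\,\Var h/(rR_m)$ whenever $rR_m\ge1$.
\end{lemma}
\begin{proof}
Let $\va$ have $k\le m$ slots and $|\va|=1$. Put $h=\ip\va{\cA_k^0}$ and $h_r=\ip\va{\cA_k^r}$. The definition of $R_m$ gives $\E|\va\cdot_I\cA^0_{|I|}|^2\le CR_m^{|I|}$. By Lemma~\ref{lem:change},
\[
r^k\,\E\Var_r(h-h_r)\le C\sum_{0<j<k}(rR_m)^j .
\]
Since $\E\Var_rh\le\Var h\le CR_m^k$, we get $\|\E W_k(r)\|\le CrR_m$ for $rR_m\le1$. Together with Lemma~\ref{lem:apriori} and $G_k\preceq KW_k$, this proves (i).

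For (ii), choose $k$ and a symmetric $\va$ attaining $R_m$, so that $\Var h=(k!)^2R_m^k$. Since $r^k\Var_rh_r\le C$, the display gives $r^k\E\Var_rh\le C(rR_m)^{k-1}$ for $rR_m\ge1$.
\end{proof}

The next lemma is where the choice $m=\lfloor L\rfloor+1$ is used.

\begin{lemma}[Low degrees control high degrees]\label{lem:closure}
Let $1\le k\le2m$. For every tensor $\va$ and every set $I$ of $k$ of its slots,
\[
\ip\va{W_k(s)^I\va}\le C\cQ_s(\va).
\]
In particular $\|W_k(s)\|\le C\rho_s$ and $\|A_s\|\le C\rho_s/s$.
\end{lemma}
\begin{proof}
By summing over the values of the slots outside $I$, it suffices to treat $\va$ with exactly $k$ slots. We use induction on $k$. Fix $\eta>0$ with $(1+\eta)K=K+\gamma/2$, and put $h_s=\ip\va{\cA_k^s}$. Since $\rvy_r/r\to\rvx$, equation \eqref{eq:filter} gives
\[
\Var_sh_s=\int_s^\infty\E_s|\Cov_r(h_s,\rvx)|^2\,\der r .
\]
By \eqref{eq:cov},
\[
|\Cov_r(h_s,\rvx)|^2\le(1+\eta)\,r^{-k-1}\ip\va{G_k(r)\va}+(1+\eta^{-1})\frac Kr\Var_r(h_s-h_r).
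\]
Lemma~\ref{lem:change} and the induction hypothesis give
\[
s^k\,\E_s\Var_r(h_s-h_r)\le C\sum_{0<|J|<k}\Big(\frac sr\Big)^{k-|J|}\ip\va{W_{|J|}(s)^J\va}\le C\,\frac sr\,\cQ_s(\va).
\]
For $k=1$ the sum is empty. Combining these three displays,
\begin{equation}\label{eq:recursion}
\ip\va{W_k(s)\va}\le(1+\eta)\int_s^\infty\Big(\frac sr\Big)^k\E_s\ip\va{G_k(r)\va}\,\frac{\der r}r+C\cQ_s(\va).
\end{equation}
If $k\le m$, the integral is at most $\ip\va{\Phi_k(s)\va}$, and we are done.

Let $k\ge m+1$, so that $k-\gamma\ge K+\gamma$. Define
\[
\bar w=\sup_{r\ge s}\,(s/r)^\gamma\,\E_s\ip\va{W_k(r)\va},
\]
which is finite by Lemma~\ref{lem:apriori}. Apply \eqref{eq:recursion} at a time $u\ge s$, use $G_k\preceq KW_k$, and take $\E_s$. By \eqref{eq:Q},
\[
\E_s\ip\va{W_k(u)\va}\le\Big(\frac us\Big)^\gamma\Big(\frac{K+\gamma/2}{k-\gamma}\,\bar w+C\cQ_s(\va)\Big).
\]
Hence $\bar w\le\frac{K+\gamma/2}{K+\gamma}\bar w+C\cQ_s(\va)$. Rearranging proves the claim.
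\end{proof}

\section{Lemmas for Bounding the Noise}\label{app:noise}

Let $\nabla$ denote differentiation in the observation $y$. Cumulants are derivatives of the logarithm of the normalizing constant of $q_{s,y}$, so $\sqrt s\,\nabla\kappa_n=\kappa_{n+1}$.

\begin{lemma}[Products of two cumulants]\label{lem:two}
Let $j\le m$, and let $Z$ be $G_j(s)$ or $\sqrt s\,\nabla G_j(s)$. For every split of $Z$,
\[
\ip Z{\va\otimes\vb}^2\le C\rho_s^2\,\cQ_s(\va)\,\cQ_s(\vb).
\]
\end{lemma}
\begin{proof}
We first show that, for $n\le m+2$ and $0<|I|<n$,
\begin{equation}\label{eq:one}
|\va\cdot_I\kappa_n|^2\le C\rho_s\cQ_s(\va).
\end{equation}
Put $W_{b,a}=s^{(a+b)/2}\E_s[\cA_b^s(\cA_a^s)^\top]$, and let $\mathcal M$ be the posterior moment generating function of $\sqrt s\,\rvx$. By \eqref{eq:appell},
\[
\frac{\mathcal M(z+z')}{\mathcal M(z)\mathcal M(z')}=1+\sum_{a,b\ge1}\frac{\ip{z'^{\otimes b}}{W_{b,a}z^{\otimes a}}}{a!\,b!}.
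\]
Take logarithms, and differentiate at zero $|I|$ times in $z$ and $n-|I|$ times in $z'$. This writes $\kappa_n$, as a matrix, as a fixed linear combination of tensor products $\bigotimes_iW_{b_i,a_i}$ with permuted slots. Here $1\le a_i,b_i\le m+1\le2m$. By Cauchy--Schwarz, $W_{b,a}^\top W_{b,a}\preceq\|W_b\|W_a$. Use this and Lemma~\ref{lem:closure} for the first factor, and bound the norms of the other factors by Lemma~\ref{lem:apriori}. This proves \eqref{eq:one}.

Now $Z$ is a sum of at most two terms, each obtained by contracting one slot of a cumulant $\kappa_n$ with one slot of a cumulant $\kappa_{n'}$, where $2\le n,n'\le m+2$. Both cumulants have a free slot, and both sides of the split are nonempty. After exchanging the cumulants if necessary, $\va$ shares a nonempty set $I$ of slots with $\kappa_n$, and $\vb$ shares a nonempty set $J$ with $\kappa_{n'}$. The tensors $\va\cdot_I\kappa_n$ and $\vb\cdot_J\kappa_{n'}$ then have the same remaining slots, including the contracted one. The term to be bounded is their inner product. Apply Cauchy--Schwarz and \eqref{eq:one}.
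\end{proof}

\paragraph{The dynamics of the potential.} Fix $j\le m$, let $r=Us$ with $U\ge1$, and put $\bar\rvx=\sqrt s(\rvx-\E_s\rvx)$. Given $\rvy_s=y$, we have $\rvy_r=y+(r-s)\rvx+B_r-B_s$. Also $\nabla q_{s,y}(x)=(x-\E_s\rvx)q_{s,y}(x)$. Differentiating \eqref{eq:potential} therefore gives
\begin{equation}\label{eq:T}
\sqrt s\,\nabla\Phi_j=\int_1^\infty U^{-\gamma}\big(U^{-1/2}T_U'+T_U''\big)\frac{\der U}U,\quad
T_U'=\E_s[\sqrt r\,\nabla G_j(r)],\quad T''_U=\E_s[G_j(r)\otimes\bar\rvx].
\end{equation}
Lemmas~\ref{lem:apriori} and~\ref{lem:two} bound $G_j$ and $\sqrt r\,\nabla G_j$ uniformly, which justifies the differentiation. We call the slot of $\nabla$ or $\bar\rvx$ the \emph{noise slot}. The \emph{main split} separates the $j$ column slots of $\Phi_j$ from all the others.

Put $T_i=\sqrt s\,\partial_i\Phi$ and $V_s=\sum_{i=1}^dT_i^2$. The eigenvalues of $V_s$ are the squared singular values of the tensors \eqref{eq:T} in the main split. Apply It\^o's formula to the martingale $\E_sG(r)$ for each $r$, and then the stochastic Fubini theorem. For $s>0$, this gives
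\begin{equation}\label{eq:sde}
\der\big(s^{-\gamma}\Phi(s)\big)=s^{-\gamma-1/2}\sum_iT_i\,\der\bar B_s^i-s^{-\gamma-1}G(s)\,\der s .
\end{equation}

\begin{lemma}\label{lem:splits}
For every split, $\ip{T_U'}{\va\otimes\vb}^2\le CU^{2\gamma}\cQ_s(\va)\cQ_s(\vb)$. Moreover,
\[
\ip{T_U''}{\va\otimes\vb}^2\le C\cQ_s(\va)\cQ_s(\vb)\cdot
\begin{cases}U^{\gamma+2K}&\text{if the noise slot is alone on its side,}\\ U^\gamma&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:two}, $\rho_r\le C$, Cauchy--Schwarz and \eqref{eq:Q}.

For $T''_U$, let $\vb$ carry the noise slot, and let $\vb\cdot\bar\rvx$ be the contraction in that slot. Since $\bar\rvx$ has covariance $W_1(s)$, Lemma~\ref{lem:closure} gives $\E_s|\vb\cdot\bar\rvx|^2\le C\cQ_s(\vb)$. If $\vb$ has another slot, Lemma~\ref{lem:two} gives
\[
|\ip{G_j(r)}{\va\otimes(\vb\cdot\bar\rvx)}|\le C\sqrt{\cQ_r(\va)}\;|\vb\cdot\bar\rvx| .
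\]
Cauchy--Schwarz and \eqref{eq:Q} prove this case.

If the noise slot is alone, then $\ip{T_U''}{\va\otimes\vb}=\Cov_s(h(\rvy_r),\vb\cdot\bar\rvx)$, where $h(\rvy_r)=\ip{G_j(r)}\va$. At time $u$, the drift of $\rvy$ in \eqref{eq:filter} has Jacobian $A_u$, of norm at most $K/u$. By Gr\"onwall's inequality, the flow from time $u$ to time $r$ has Jacobian of norm at most $(r/u)^K$. Hence $|\nabla\E_uh(\rvy_r)|\le(r/u)^K\E_u|\nabla h(\rvy_r)|$. By It\^o's isometry, Lemma~\ref{lem:two} and \eqref{eq:Q},
\[
\Var_sh(\rvy_r)=\int_s^r\E_s|\nabla\E_uh(\rvy_r)|^2\der u\le U^{2K}\,\E_s\big[r|\nabla h(\rvy_r)|^2\big]\le CU^{2K+\gamma}\cQ_s(\va).
\]
Cauchy--Schwarz finishes the proof.
\end{proof}

The form $\cQ_s$ contains identity factors, so a direct Schatten bound would lose a power of $D^{1/p}$. The next lemma reduces this loss to $D^{2/p^2}$. It also makes the factor $U^{2K}$ harmless.

\begin{lemma}[Schatten bound]\label{lem:schatten}
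Suppose $\ip Z{\va\otimes\vb}^2\le\cQ_s(\va)\cQ_s(\vb)$ for one split of $Z$, and $\ip Z{\va\otimes\vb}^2\le\theta^2\cQ_s(\va)\cQ_s(\vb)$ for every split. Then, in the former split,
\[
\|Z\|_p\le C\theta^{2/p}\|\Phi(s)\|_p .
\]
\end{lemma}
\begin{proof}
Take a singular value decomposition $Z=\sum_i\sigma_i\va_i\otimes\vb_i$ in that split. The hypothesis gives $\sigma_i\le\cQ_s(\va_i)+\cQ_s(\vb_i)$. Hence $\|Z\|_p^p$ is at most a sum of $C$ terms of the form
\[
\sum_i\sigma_i^{p-1}n_i,\qquad n_i=\ip{\va_i}{\Phi_{|I|}^I\va_i},
\]
or the same with $\vb_i$ in place of $\va_i$. H\"older's inequality with weights $\sigma_i^2$ gives
\[
\sum_i\sigma_i^{p-1}n_i\le\big(\|Z\|_p^p\big)^{\frac{p-3}{p-2}}\Big(\sum_i\sigma_i^2n_i^{p-2}\Big)^{\frac1{p-2}} .
\]
Let $Z_I$ be the matrix of the split that separates $I$ from all other slots. The second hypothesis and \eqref{eq:Q} give $\|Z_I\|\le C\theta\|\Phi\|_p$. By Jensen's inequality and the orthonormality of the $\vb_i$,
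\[
\sum_i\sigma_i^2n_i^{p-2}\le\big\langle Z,(\Phi_{|I|}^{p-2})^IZ\big\rangle\le\|Z_I\|^2\,\tr\Phi^{p-2}\le C\theta^2D^{2/p}\|\Phi\|_p^p .
\]
Rearranging, $\|Z\|_p^p\le C^p\theta^2D^{2/p}\|\Phi\|_p^p$. Take $p$-th roots and use $D^{1/p^2}\le e$.
\end{proof}

\begin{lemma}[Noise bounds]\label{lem:noise}
We have $\|V_s\|_{p/2}\le C\|\Phi(s)\|_p^2$. Moreover, for every $U_0\ge1$,
\begin{equation}\label{eq:near-far}
\|V_s\|^{1/2}\le C\sup_{1\le U\le U_0}\big(\E_s\rho_{Us}^4\big)^{1/2}+CU_0^{-\gamma/2}\rho_s .
\end{equation}
In particular $\|V_s\|^{1/2}\le C\rho_s$.
\end{lemma}
\begin{proof}
All norms are taken in the main split. Lemmas~\ref{lem:splits} and~\ref{lem:schatten} give
\[
\|T'_U\|_p\le CU^\gamma\|\Phi\|_p,\qquad \|T_U''\|_p\le CU^{\gamma/2+2K/p}\|\Phi\|_p\le CU^{3\gamma/4}\|\Phi\|_p .
\]
Inserting these in \eqref{eq:T} leaves the finite integral $\int_1^\infty(U^{-1/2}+U^{-\gamma/4})\,\der U/U$. This proves the first claim.

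For $U>U_0$, Lemma~\ref{lem:splits} gives $\|T_U'\|\le CU^\gamma\rho_s$ and $\|T''_U\|\le CU^{\gamma/2}\rho_s$. This range contributes at most $CU_0^{-\gamma/2}\rho_s$ to \eqref{eq:T}. For $U\le U_0$, Lemma~\ref{lem:two} and \eqref{eq:Q} bound the operator norms of $G_j(r)$ and $\sqrt r\,\nabla G_j(r)$ by $C\rho_r^2$. Since $\E_s|\vb\cdot\bar\rvx|^2\le K|\vb|^2$, both $\|T'_U\|$ and $\|T_U''\|$ are at most $C(\E_s\rho_r^4)^{1/2}$. This proves \eqref{eq:near-far}. For the last claim, take $U_0=1$ and use $\rho_s\le C$.
\end{proof}

\section{Lemmas for Bounding the Growth of the Potential}\label{app:growth}

\begin{lemma}[Polynomial growth]\label{lem:growth}
There is $C_1=C_1(L)\ge1$ such that $(\E_s\rho_{Us}^4)^{1/2}\le(eU)^{C_1p}\rho_s^2$ for all $U\ge1$.
\end{lemma}
\begin{proof}
Let $Z_r=r^{-\gamma}\Phi(r)$ for $r\ge s$. The coefficients in \eqref{eq:sde} are bounded on this range, and the drift is negative semidefinite. It\^o's formula, Lemma~\ref{lem:trace}, H\"older's inequality and Lemma~\ref{lem:noise} give
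\[
\frac{\der}{\der r}\E_s\tr Z_r^p\le\frac{p^2}2\,r^{-2\gamma-1}\,\E_s\tr(Z_r^{p-2}V_r)\le\frac{Cp^2}r\,\E_s\tr Z_r^p .
\]
Therefore $(\E_s\rho_{Us}^p)^{1/p}\le U^{\gamma+Cp}D^{1/p}\rho_s$. Now use $p\ge4$ and $D^{1/p}\le e^p$.
\end{proof}

\begin{lemma}[Exit probability]\label{lem:exit}
Suppose that $\|V_s\|^{1/2}\le C\rho_s(\Gamma\rho_s)^\alpha$ at every time and observation, where $\Gamma\ge1$ and $0<\alpha\le1$. If $\rho_{s_0}\le\ell s_0^\gamma$ and $\tau\ge s_0$, then
\[
\PP_{s_0}\big(\rho_s\ge2\ell s^\gamma\text{ for some }s\in[s_0,\tau]\big)\le D\exp\big(-c\alpha(\Gamma\ell\tau^\gamma)^{-2\alpha}\big).
\]
\end{lemma}
\begin{proof}
Let $\tau'$ be the first such time. Let $N_s$ be the stochastic integral in \eqref{eq:sde}, started at $s_0$ and stopped at $\tau'$. Then
\[
v_s:=\int_{s_0}^{s\wedge\tau'}r^{-2\gamma-1}\|V_r\|\,\der r\le\bar v:=C\alpha^{-1}\ell^2(\Gamma\ell\tau^\gamma)^{2\alpha}\qquad(s\le\tau).
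\]
By It\^o's formula and Lemma~\ref{lem:trace}, $e^{-\lambda^2v_s/2}\,\tr e^{\lambda N_s}$ is a nonnegative supermartingale with initial value $D$. On the event $\{\tau'\le\tau\}$, equation \eqref{eq:sde} gives $N_\tau\succeq(\tau')^{-\gamma}\Phi(\tau')-\ell\mI$, so $N_\tau$ has an eigenvalue at least $\ell$. Markov's inequality with $\lambda=\ell/\bar v$ bounds the probability by $De^{-\ell^2/(2\bar v)}$.
\end{proof}

\begin{lemma}[Improved noise bound]\label{lem:improved}
There is $1\le\Gamma\le(\log d)^{C\sqrt{\log d}}$ such that $\|V_s\|^{1/2}\le C\rho_s(\Gamma\rho_s)^{1/16}$ at every time and observation.
\end{lemma}
\begin{proof}
Write $\rho=\rho_s$, which is positive because $p_*$ has a density. We use \eqref{eq:near-far} twice.

\paragraph{Step 1.} Put $\alpha=\gamma/(4C_1p)$. We claim that
\begin{equation}\label{eq:first}
\|V_s\|^{1/2}\le C\rho^{1+\alpha}.
\end{equation}
If $\rho>e^{-2C_1p}$, then $\rho^\alpha\ge e^{-1}$, and the claim follows from $\|V_s\|^{1/2}\le C\rho$. Otherwise define $U_0\ge1$ by $eU_0=\rho^{-1/(2C_1p)}$. By Lemma~\ref{lem:growth}, the right side of \eqref{eq:near-far} is at most $C(\rho^{3/2}+\rho^{1+\alpha})$. This proves \eqref{eq:first}.

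\paragraph{Step 2.} Put $\Gamma=(C_2\alpha^{-4})^{1/\alpha}$ for a large constant $C_2$. This has the stated size because $1/\alpha\le C\sqrt{\log d}$. If $\rho>1/\Gamma$, the lemma again follows from $\|V_s\|^{1/2}\le C\rho$.

Suppose $\rho\le1/\Gamma$, and define $U_0$ by $U_0^\gamma=\rho^{-1/8}$. By \eqref{eq:first}, Lemma~\ref{lem:exit} applies with exponent $\alpha$ and with $1$ in place of $\Gamma$. Take $s_0=s$, $\ell=\rho s^{-\gamma}$ and $\tau=U_0s$. With $z=\rho^{-\alpha}\ge C_2\alpha^{-4}$, we obtain
\[
\PP_s\Big(\sup_{1\le U\le U_0}\rho_{Us}>2\rho^{7/8}\Big)\le De^{-c\alpha z}\le\rho^4 .
\]
For the last inequality, note that $\log D\le p^2\le\alpha^{-2}$ and $4\log(1/\rho)\le4\sqrt z/\alpha$. Each is at most $c\alpha z/2$ when $C_2$ is large.

Since $\rho_{Us}\le C$ always, it follows that $\E_s\rho_{Us}^4\le C\rho^{7/2}$ for $U\le U_0$. Now \eqref{eq:near-far} gives $\|V_s\|^{1/2}\le C(\rho^{7/4}+\rho^{17/16})$, which proves the lemma.
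\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

The target is a continuous mixture of tilts of a Gaussian. The tilting statistic is nearly uncorrelated with every polynomial of degree at most $L$. A cutoff switches the tilt off in atypical regions, so that the score bound holds at every point.

\paragraph{Construction.} Let $k=L+1\ge2$ and $d=kn$, with $n$ large. Write $x=(x_1,\dots,x_n)$ with $x_i=(x_{i1},\dots,x_{ik})$. Put $\zeta=n^{-1/6}$ and $\Theta=n^{1/20}$, so that $\zeta\Theta=o(\Theta^{-2})$. Define
\[
\phi(x_i)=\Big(\frac e{\sinh1}\Big)^{k/2}\prod_{j=1}^k\sin x_{ij},\qquad F_0=\frac1{\sqrt n}\sum_i\phi(x_i),\qquad
H_J=\frac1n\sum_i\prod_{j\in J}\cos2x_{ij}-e^{-2|J|},
\]
and let $H=(H_J)_{\emptyset\ne J\subseteq[k]}$.

Fix a smooth $\chi:\R^{2^k-1}\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Fix a smooth, odd, bounded $\psi:\R\to\R$ with $\psi(u)=u$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi''$ bounded. Set
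\[
F=\chi(H/\zeta)\,\zeta^{-1}\psi(\zeta F_0),\qquad \omega=\chi(H/\zeta)\,\psi'(\zeta F_0).
\]
We have $|\nabla F_0|\le C$, $\|\nabla^2F_0\|+|\nabla H_J|\le C\zeta^3$ and $\|\nabla^2H_J\|\le C\zeta^6$. Hence
\begin{equation}\label{eq:derivs}
|\nabla F|\le C,\qquad \|\nabla^2F\|+|\nabla\omega|+|\nabla F-\omega\nabla F_0|\le C\zeta .
\end{equation}
Let $\varphi$ be the standard Gaussian density. Let $\mu$ be the $x$-marginal of the joint density proportional to
\begin{equation}\label{eq:joint}
\varphi(x)\exp\big(\theta F(x)-\tfrac12(1+\Theta^{-2})\theta^2\big)\,\mathbf 1\{|\theta|\le\Theta\}.
\end{equation}
The target $p_*$ is the image of $\mu$ under $x\mapsto2x$. It is smooth and has Gaussian tails.

\paragraph{Step 1: an inequality for all Gaussians.} Let $\pi=\mathcal N(b,v\mI)$ with $b\in\R^d$ and $0<v\le1$, and put $w=1-v$. We claim that
\begin{equation}\label{eq:gauss}
\Var_\pi F+\frac{\tanh w}k\,|\E_\pi\nabla F|^2\le1+C\zeta,\qquad\text{and}\qquad\Var_\varphi F=1+O(\zeta).
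\end{equation}
Put $\bar\omega=\E_\pi\omega\in[0,1]$. By \eqref{eq:derivs} and the Gaussian Poincar\'e inequality, $\E_\pi|\nabla(F-\bar\omega F_0)|^2\le C\zeta^2$. We may therefore replace $F$ by $\bar\omega F_0$ in \eqref{eq:gauss}, with error $O(\zeta)$. If $|\E_\pi H|>3\zeta$, Chebyshev's inequality gives $\bar\omega\le C\zeta^4$, and the first claim follows.

Suppose $|\E_\pi H|\le3\zeta$. For a single coordinate $x_{ij}$, put $z_{ij}=\E_\pi\cos2x_{ij}$. Then
\[
\E_\pi\sin^2x_{ij}=\frac{1-z_{ij}}2,\qquad(\E_\pi\sin x_{ij})^2=\frac{e^{-v}-e^vz_{ij}}2,\qquad(\E_\pi\cos x_{ij})^2=\frac{e^{-v}+e^vz_{ij}}2 .
\]
Expanding the products over $j$ shows that $\Var_\pi F_0$ and $|\E_\pi\nabla F_0|^2$ are affine functions of $\E_\pi H$ with bounded coefficients. Their values at $\E_\pi H=0$ are found by setting every $z_{ij}=e^{-2}$. Thus
\[
\Var_\pi F_0=1-\frac{\sinh^kw}{\sinh^k1}+O(\zeta),\qquad|\E_\pi\nabla F_0|^2=\frac{k\sinh^{k-1}w\,\cosh w}{\sinh^k1}+O(\zeta).
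\]
This proves the first claim. For $\pi=\varphi$, we have $w=0$ and $\E_\pi H=0$, and Chebyshev's inequality gives $\bar\omega\ge1-C\zeta^2$. This proves the second.

\paragraph{Step 2: stability under tilting.} For $|\theta|\le\Theta$, let $\pi_\theta\propto e^{\theta F}\pi$. Its potential has Hessian $v^{-1}\mI+O(\zeta\Theta)$, so its Poincar\'e constant is at most $2$. If $h$ is $C\zeta$-Lipschitz, then $|\partial_\theta\E_{\pi_\theta}h|=|\Cov_{\pi_\theta}(h,F)|\le C\zeta$. Consequently,
\begin{equation}\label{eq:tilt}
\partial_\theta(\theta\,\E_{\pi_\theta}h)=\E_\pi h+O(\zeta\Theta).
\end{equation}
Let $P_t$ be the Mehler semigroup of $\pi$, and put $\Upsilon=v\int_0^\infty e^{-t}\ip{\nabla F}{P_t\nabla F}\,\der t$. This function is $C\zeta$-Lipschitz by \eqref{eq:derivs}. Gaussian integration by parts, as in \citet{chatterjee}, gives $\E_\pi\Upsilon=\Var_\pi F$ and
\[
\E_{\pi_\theta}F=\E_\pi F+\theta\,\E_{\pi_\theta}\Upsilon,\qquad\E_{\pi_\theta}x=b+v\theta\,\E_{\pi_\theta}\nabla F .
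\]
Differentiate in $\theta$, and apply \eqref{eq:tilt} to $\Upsilon$ and to each unit directional derivative of $F$. We obtain
\begin{equation}\label{eq:stable}
\Var_{\pi_\theta}F=\Var_\pi F+O(\zeta\Theta),\qquad|\partial_\theta\E_{\pi_\theta}x|^2\le v^2\big(|\E_\pi\nabla F|^2+C\zeta\Theta\big).
\end{equation}

\paragraph{Step 3: the scores are $L$-Lipschitz.} Passing to a posterior of $\mu$ at time $s$ replaces $\varphi$ in \eqref{eq:joint} by some $\pi$ with $v=1/(1+s)$ and $w=s/(1+s)$. Given $\theta$, the law of $x$ is then $\pi_\theta$. By \eqref{eq:gauss} and \eqref{eq:stable}, the potential of the $\theta$-marginal has second derivative
\[
1+\Theta^{-2}-\Var_{\pi_\theta}F\ \ge\ \lambda:=\frac{\tanh w}k|\E_\pi\nabla F|^2+\frac1{2\Theta^2}.
\]
Also $|\partial_\theta\E_{\pi_\theta}x|^2\le\lambda kv^2\coth w$ by \eqref{eq:stable}, since $\zeta\Theta=o(\Theta^{-2})$. Let $A$ be the posterior covariance and $\xi=C\zeta\Theta$. The law of total covariance and Lemma~\ref{lem:bl} give
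\[
\frac1{1+s+\xi}\,\mI\preceq A\preceq\Big(\frac1{1+s-\xi}+kv^2\coth w\Big)\mI .
\]
After dilation by two, \eqref{eq:tweedie} becomes $\nabla^2\log p_t=(1+s/4)(sA-\mI)$, where $s=4/(e^{2t}-1)$. The lower bound on $A$ gives
\[
\nabla^2\log p_t\succeq-\frac{(1+s/4)(1+\xi)}{1+s+\xi}\,\mI\succeq-\mI .
\]
For the upper bound, use $1+s/4=(1+s)(1-3w/4)$ and $w\coth w\le1+w/3$ to get
\[
\nabla^2\log p_t\preceq\Big(1-\frac{3w}4\Big)\Big(k-1+\Big(\frac k3+2\xi\Big)w\Big)\mI\preceq(k-1)\mI .
\]
The last step holds because $k/3+2\xi\le3(k-1)/4$ for $k\ge2$ and large $n$. Both bounds pass to the limit $t\downarrow0$. Thus $p_*$ has $L$-Lipschitz scores.

\paragraph{Step 4: the bottleneck.} From now on take $\pi=\varphi$. Changing the sign of all the coordinates $x_{i1}$ preserves $\varphi$ and changes the sign of $F$. The potential of the $\theta$-marginal of \eqref{eq:joint} is therefore even. By \eqref{eq:gauss} and \eqref{eq:stable}, its second derivative lies in $[\Theta^{-2}/2,2\Theta^{-2}]$. Hence the density of $\theta/\Theta$ is bounded below by $c$ on $[-1,1]$.

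Moreover, $\E_{\pi_\theta}F=\theta+O(\zeta\Theta^2)$ and $\Var_{\pi_\theta}F\le2$, so $\E(F-\theta)^2\le C$. The function $\sin(F/\Theta)$ thus has variance at least $c$ under $\mu$. Its squared gradient is at most $C\Theta^{-2}\le Cd^{-1/10}$. Composing it with $x\mapsto x/2$ gives $g$.

\paragraph{Step 5: low-degree polynomials.} For any polynomial $h$, the law of total variance and Lemma~\ref{lem:bl} give
\begin{equation}\label{eq:total}
\Var_\mu h\le\E\Var_{\pi_\theta}h+2\Theta^2\,\E\big[\Cov_{\pi_\theta}(h,F)^2\big]\le C\Theta^2\,\E_\mu|\nabla h|^2 .
\end{equation}
We claim that, if $\deg h\le k-1$,
\begin{equation}\label{eq:orth}
\Cov_{\pi_\theta}(h,F)^2\le C\Theta^2n^{-1}\Var_{\pi_\theta}h .
\end{equation}

First replace $(F,\pi_\theta)$ by $(F_0,\pi_\theta^0)$, where $\pi^0_\theta\propto e^{\theta F_0}\varphi$. Under $\pi_\theta^0$ the blocks $x_i$ are independent. Each $h_i=\E[h\mid x_i]$ is a polynomial of degree at most $k-1$ on $\R^k$, and $\sum_i\Var h_i\le\Var h$. A monomial of degree at most $k-1$ omits one of the $k$ variables, so it is uncorrelated with $\phi$ under the standard Gaussian. These polynomials form a space of fixed dimension, and the law of a block depends smoothly on $\theta/\sqrt n$. Therefore $|\Cov(h_i,\phi)|\le C\Theta n^{-1/2}(\Var h_i)^{1/2}$. Summing over $i$ and using Cauchy--Schwarz proves \eqref{eq:orth} for $(F_0,\pi_\theta^0)$.

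To return to $(F,\pi_\theta)$, normalize $\E_\varphi h=0$ and $\E_\varphi h^2=1$. By Gaussian concentration, $F=F_0$ outside a set of $\varphi$-measure at most $Ce^{-cn^{1/3}}$. It also shows that the densities of $\pi_\theta$ and $\pi^0_\theta$ relative to $\varphi$, and their reciprocals, have $L^8(\varphi)$ norm at most $e^{C\Theta^2}$. By hypercontractivity, the $L^1(\varphi)$ and $L^8(\varphi)$ norms are comparable on polynomials of degree at most $k-1$. Since $\Theta^2=n^{1/10}$, H\"older's inequality shows that the variance and the covariance in \eqref{eq:orth} change by at most $e^{-cn^{1/3}}$ under the replacement. This error is negligible, because with $a=\E_{\pi_\theta}h$,
\[
\Var_{\pi_\theta}h\ge\frac{(\E_\varphi|h-a|)^2}{\E_\varphi[\varphi/\pi_\theta]}\ge ce^{-C\Theta^2}.
\]
This proves \eqref{eq:orth}.

Since $\Theta^4=o(n)$, the first inequality in \eqref{eq:total} now gives $\Var_\mu h\le3\,\E_\mu|\nabla h|^2$ for $\deg h\le k-1$. After dilation, $\Lambda_L\le12$. Finally, let $h$ be $k$-balanced for $p_*$. Apply \eqref{eq:total} once, and then the bound $\Lambda_L\le12$ to the successive derivatives of $h$. This gives $\E_{p_*}h^2\le C\Theta^2|\nabla^kh|^2$. Hence $R_k^k\le C\Theta^2\le Cd^{1/10}$. \qed

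\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Brascamp--Lieb and Cram\'er--Rao; see \citealp{bgl}]\label{lem:bl}
Let $\pi\propto e^{-f}$ on $\R^d$ or on an interval, with $\nabla^2f\succeq\lambda\mI$ and $\lambda>0$. Then $\Var_\pi h\le\lambda^{-1}\E_\pi|\nabla h|^2$, and $\pi$ satisfies the log-Sobolev inequality with constant $\lambda$. If the domain is $\R^d$ and also $\nabla^2f\preceq\lambda'\mI$, then $\Cov(\pi)\succeq\mI/\lambda'$.
\end{lemma}

\begin{lemma}[Second derivatives of traces]\label{lem:trace}
For symmetric matrices $Z,H$, we have $\partial_u^2|_{u=0}\tr e^{Z+uH}\le\tr(e^ZH^2)$. If $Z\succeq0$, then also $\partial_u^2|_{u=0}\tr(Z+uH)^p\le p(p-1)\tr(Z^{p-2}H^2)$.
\end{lemma}
\begin{proof}
In an eigenbasis of $Z$, the second derivative of $\tr f(Z+uH)$ is $\sum_{i,j}H_{ij}^2\int_0^1f''(a\lambda_i+(1-a)\lambda_j)\,\der a$. In both cases $f''$ is convex on the relevant interval, so the integral is at most $(f''(\lambda_i)+f''(\lambda_j))/2$.
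\end{proof}

\begin{lemma}[Sampling under the log-Sobolev inequality, \citealp{guo}]\label{lem:guo}
Let $d\ge2$, and let $f\in C^2(\R^d)$ have a $\beta$-Lipschitz gradient. Suppose $\pi\propto e^{-f}$ satisfies the log-Sobolev inequality with constant $\beta/\kappa$. For every fixed $\nu>0$, every $x_0\in\R^d$ and every $\epsilon\in(0,1/4)$, one can sample within total variation distance $\epsilon$ of $\pi$ using at most
\[
C_\nu\,\kappa\,\big(d+\kappa+\epsilon^{-1}+|\nabla f(x_0)|^2/\beta\big)^\nu
\]
gradient queries, where $C_\nu$ depends only on $\nu$.
\end{lemma}

\end{document}
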